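# A Tower Lower Bound on the Dimension of Jointly Learned Cross-Lingual Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many embedding dimensions the joint objective of Ferreira et al. (2016) can need, assuming logistic loss, positive regularization constants, and exact minimization. With their Euclidean co-regularizer, one dimension per label is always enough. We show that with the $\ell_1$ co-regularizer, no elementary function of the size of the task is enough. For each $n\ge3$, we construct a binary task with $2n+4$ words per language and two test documents. Accuracy is at most chance unless the dimension exceeds a tower of $n+1$ twos, however the output matrix and hyperparameters are tuned. A tower of $n+2$ twos allows perfect accuracy. Ten words already require more than $8\times10^8$ dimensions. The result extends to every norm, with the dimension replaced by the norm's condition number.

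## 1 Introduction

Cross-lingual word embeddings let a classifier trained in one language be used in another (Klementiev et al., 2012; Hermann and Blunsom, 2014). Ferreira et al. (2016) learn them with a single convex objective, which couples a supervised loss to a co-regularizer on parallel text. They prove that, for the squared Euclidean co-regularizer, any classifier obtained with $K$ dimensions can be obtained with at most $L$, the number of labels. They also show that the analogous proposition fails for $\ell_1$ and $\ell_\infty$, and suggest that larger dimensions may then give better classifiers. Their $\ell_1$ experiments found almost no gain from $K=4$ to $K=40$. This leaves open how much accuracy extra dimensions can add, and when they stop helping.

Related work suggests that they should stop early. Representer theorems bound the complexity of regularized solutions by the amount of data (Argyriou et al., 2009; Boyer et al., 2019). Arvanitakis et al. (2026) show that too small a dimension can reduce accuracy on triplet comparisons to near chance, but for Euclidean embeddings one dimension per item always suffices. Even the worst-case examples for regularization paths have only exponential complexity (Gärtner et al., 2012; Mairal and Yu, 2012).

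In this paper, we show that the dimension needed by the exact minimizer of the joint objective can be a **tower of exponentials**, with height linear in the vocabulary size. Our tasks have two labels, and their parallel corpus is a word-for-word dictionary. The lower bound holds for every output matrix and all positive regularization constants. On these tasks, it is tight to within one level of the tower.

The proof has two parts. Two short test documents force the model to saturate on words with small loss gradients, while staying nearly linear on words with large ones. For $\ell_1$, this takes a dimension proportional to the ratio between the gradients. Nested training documents then make that ratio a tower. The second part draws on the iterated logarithms found by Soudry et al. (2018) for gradient descent on degenerate separable data.

We also show that, on any task, giving each coordinate its own $\ell_1$ weight reduces the required dimension to at most $L$ times the total vocabulary size.

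## 2 Joint Learning with Norm Co-Regularizers

A **task** consists of:

1. A **labeled dataset** of $M$ source documents $x^{(m)}$, each with one of $L$ labels.
2. A **parallel corpus** of $N$ sentence pairs $(s^{(i)},t^{(i)})$.
3. A finite **test set** of labeled target documents.

Sentences are vectors of word counts over vocabularies of sizes $V_S$ and $V_T$, and documents are averages of sentences. Every document we construct is a single sentence.

Let $\|\cdot\|$ be a norm on $\mathbb R^K$ and fix an output matrix $V\in\mathbb R^{K\times L}$. The embeddings $P\in\mathbb R^{V_S\times K}$ and $Q\in\mathbb R^{V_T\times K}$ minimize

$$
\mathcal F(P,Q)=\frac{\mu}{N}\sum_{i=1}^N\big\|P^\top s^{(i)}-Q^\top t^{(i)}\big\|+\mathcal L(PV)+\frac{\mu_S}{2}\|P\|_F^2+\frac{\mu_T}{2}\|Q\|_F^2, \tag{1}
$$

where $\mathcal L$ is the average logistic loss on the labeled dataset. For the $\ell_1$ norm, this is Eq. 8 of Ferreira et al. (2016) with their $\ell_1$ co-regularizer. We assume $\mu,\mu_S,\mu_T>0$, so the minimizer $(P^*,Q^*)$ is unique.

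**Solving a Task.** A norm **solves** a task if, for some $V,\mu,\mu_S,\mu_T$, the classifier $Q^*V$ gives the correct label the strictly highest score on every test document. These choices may depend on the test set, so our lower bounds apply to any tuning procedure.

**Condition Number.** Write $|\cdot|$ for the Euclidean norm, and set

$$
r=\min_{|z|=1}\|z\|,\qquad R=\max_{|z|=1}\|z\|,\qquad \kappa=(R/r)^2 .
$$

For the $\ell_p$ norm, $\kappa=K^{|1-2/p|}$. In particular, **$\kappa=K$ for both $\ell_1$ and $\ell_\infty$**.

Finally, let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

## 3 Two Dictionary Tasks

Both tasks have labels $\pm1$. Their parallel corpora are **dictionaries**: the vocabularies are in bijection, and each sentence pair consists of a word and its translation. We use the same symbol for both.

Each word $w$ has a **mirror** $\bar w$, listed equally often in the dictionary. The negative training documents are the word-by-word mirrors of the positive ones, so we describe only the latter.

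**The Nested Task.** Fix $n\ge3$. The words are $a_1,\dots,a_n,b_2,b_n$ and their mirrors, each listed once. Block $j$ is the string $a_jb_jb_j$ if $j\in\{2,n\}$, and the single word $a_j$ otherwise. For $j=1,\dots,n$, the $j$th positive document consists of blocks $j,\dots,n$. The test documents are

$$
a_2\,a_2\,\bar b_2\,\bar a_1\,\bar a_1\,\bar a_1\,\bar a_1\quad(\text{positive}),\qquad
a_n\,a_n\,a_n\,\bar b_n\,\bar b_n\quad(\text{negative}).
$$

Thus $V_S=V_T=N=2n+4$ and $M=2n$.

**The Frequency Task.** Fix an integer $\Gamma\ge10^5$. The words $a,b$ and their mirrors are listed $\Gamma$ times each. The words $a',b'$ and their mirrors are listed once each. The only positive training document is $a\,b\,b\,a'\,b'\,b'$. The test documents are

$$
a\,a\,a\,\bar b\,\bar b\quad(\text{positive}),\qquad
a'\,a'\,a'\,\bar b'\,\bar b'\quad(\text{negative}).
$$

Thus $V_S=V_T=8$, $M=2$, and $N=4\Gamma+4$.

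## 4 Limitations of Low-Dimensional Embeddings

The next proposition is our main result.

**Proposition 1.** *Consider the nested task with $n\ge3$. For every $K$ and every norm on $\mathbb R^K$, the following holds:*

1. *If $\kappa\le\mathrm{tow}(n+1)$, the norm does not solve the task. For $n=3$, this holds whenever $\kappa\le3^{20}/4$.*
2. *If $\kappa\ge\mathrm{tow}(n+2)$, the norm solves the task. Both test margins can be made at least $1/500$ of the largest absolute score of a target word.*

*The squared Euclidean co-regularizer does not solve the task in any dimension.*

*Proof.* See App. A.1–A.4. □

Here the score of a word is the difference between its two label weights. The failure in statement 1 does not depend on ties: either a test document is strictly misclassified, or all scores vanish and the classifier is constant. Accuracy is therefore at most 50%.

For $\ell_1$ and $\ell_\infty$, the least dimension $K^*$ that beats chance satisfies

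$$
\mathrm{tow}(n+1)<K^*\le\mathrm{tow}(n+2).
$$

For any other $p\in(1,\infty)\setminus\{2\}$, both bounds are raised to the power $1/|1-2/p|$, with the upper one rounded up. The task has $O(n^2)$ tokens. Hence the Euclidean bound $K\le L$ cannot be replaced, for any of these norms, by an iterated exponential of fixed height in the size of the task.

Note that the obstacle is not one of expressiveness, since one dimension can represent any binary linear classifier. Nor is it one of rank: for $\ell_p$, the successful embeddings in App. A.4 have rank at most two. The dimension determines which classifiers the objective can select.

Any solution of the nested task is extremely confident on its training documents. A linear lower bound remains without this feature.

**Proposition 2.** *A norm does not solve the frequency task if $\kappa\le2\Gamma/3$. It solves the task if $\kappa\ge400\Gamma$, and can do so with $\mu_S=\mu_T$ and probability $3/4$ on each training label. In particular, $K^*=\Theta(N)$ for $\ell_1$ and $\ell_\infty$.*

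*Proof.* See App. A.5. □

| Task | Words per language | $M$ | $N$ | $K^*$ exceeds |
|---|---|---|---|---|
| Frequency | 8 | 2 | 500,000 | 83,000 |
| Nested, $n=3$ | 10 | 6 | 10 | $8\times10^8$ |
| Nested, $n=4$ | 12 | 8 | 12 | $2^{65536}$ |

Table 1: Lower bounds from Props. 1–2 on the dimension needed to beat chance with $\ell_1$ or $\ell_\infty$.

These are worst-case statements about exact minimizers, with test documents chosen by us. They do not predict gains on natural corpora, and they do not cover the non-convex $\ell_0$ and noise-contrastive co-regularizers.

## 5 Trading Dimensions for Weights

A **weighted $\ell_1$ norm** has the form $\sum_k\omega_k|z_k|$, with all $\omega_k>0$. Allowing such weights solves exactly the same tasks as allowing unlimited dimension.

**Proposition 3.** *For any task, with any parallel corpus and number of labels, the following holds:*

1. *Any pair of source and target classifiers obtained with $\ell_1$ is also obtained with a weighted $\ell_1$ norm in dimension at most $L(V_S+V_T)$.*
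2. *If a weighted $\ell_1$ norm solves the task, then so does $\ell_1$ in some dimension.*

*Proof.* See App. A.6. □

The tower is thus the cost of weighting all coordinates equally. On the nested task, two weighted coordinates suffice by Prop. 1, since their condition number can be arbitrarily large.

Prop. 3 also gives a conditional limit on stronger lower bounds. Macintyre and Wilkie (1996) proved that the first-order theory of $(\mathbb R,+,\cdot,<,\exp)$ is decidable if Schanuel's conjecture holds. For each $K$, the optimality conditions express solvability, with or without weights, as a sentence of this theory. By Prop. 3, finitely many such sentences decide whether $\ell_1$ solves a task in any dimension. If it does, trying $K=1,2,\dots$ finds $K^*$. Under Schanuel's conjecture, therefore, $K^*$ is bounded on solvable tasks by a computable function of their encoding length.

## 6 Conclusions

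We showed that extra dimensions can take the exact minimizer of the $\ell_1$ joint objective from chance to perfect accuracy, and that the number required can be a tower in the vocabulary size. The same tasks give a tower for every $\ell_p$ norm with $p\ne2$. Per-coordinate weights remove the obstacle for $\ell_1$. Whether a tower also bounds $K^*$ on all solvable tasks remains open.

## A Proofs

### A.1 Reduction to a Scalar Function

Let $B$ be the unit ball of the dual norm, so that $\|z\|=\max_{y\in B}\langle z,y\rangle$. Its Euclidean inradius is $r$ and its circumradius is $R$. The Euclidean projection $\Pi$ onto $B$ is 1-Lipschitz and satisfies

$$
\langle x-\Pi(x),\,z-\Pi(x)\rangle\le0\qquad\text{for all }z\in B. \tag{2}
$$

Consider a binary task whose dictionary lists word $w$ exactly $c_w\ge1$ times. Let $\delta\in\mathbb R^K$ be the positive-label column of $V$ minus the negative-label column. If $p_w,q_w$ are the embeddings of $w$, its source and target scores are $\theta_w=\langle p_w,\delta\rangle$ and $\eta_w=\langle q_w,\delta\rangle$. With $\sigma(u)=1/(1+e^{-u})$, define

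$$
g_w=-\frac{\partial\mathcal L}{\partial\theta_w}=\frac1M\sum_m y^{(m)}x^{(m)}_w\,\sigma\big(-y^{(m)}\langle\theta,x^{(m)}\rangle\big). \tag{3}
$$

Set

$$
\lambda=\frac\mu N,\quad \alpha=\frac{\mu_T}{\mu_S+\mu_T},\quad \beta=\frac{\lambda^2}{\alpha^2\mu_S},\quad d=\frac{\alpha\delta}{\lambda},\quad \tau(t)=\langle d,\Pi(td)\rangle .
$$

**Lemma 1.** *At the minimizer,*

$$
\theta_w=\beta\big(g_w|d|^2-\alpha c_w\tau(g_w/c_w)\big),\qquad
\eta_w=\beta(1-\alpha)\,c_w\tau(g_w/c_w). \tag{4}
$$

*Conversely, any solution of Eqs. 3–4 gives the scores of the minimizer. Every triple $\alpha\in(0,1)$, $\beta>0$, $d\in\mathbb R^K$ is attainable.*

*Proof.* The necessary and sufficient optimality conditions are

$$
\mu_Sp_w=g_w\delta-\xi_w,\qquad \mu_Tq_w=\xi_w,\qquad \xi_w\in\lambda c_w\,\partial\|\cdot\|(p_w-q_w).
$$

The first two give $p_w-q_w=(\alpha g_w\delta-\xi_w)/(\alpha\mu_S)$. The third says that $\xi_w\in\lambda c_wB$ and that this vector is an outward normal there. Equivalently, $\xi_w$ is the projection of $\alpha g_w\delta$ onto $\lambda c_wB$, so

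$$
\xi_w=\lambda c_w\Pi(g_wd/c_w).
$$

Inner products with $\delta$ give Eq. 4. For the converse, define $\xi_w,p_w,q_w$ by these formulas. To attain a given triple, take $\mu_S=1-\alpha$, $\mu_T=\alpha$, $\lambda=\alpha\sqrt{\beta(1-\alpha)}$ and $\delta=\lambda d/\alpha$. □

In both tasks, exchanging words with their mirrors and negating all embeddings preserves $\mathcal F$. By uniqueness, $\eta_{\bar w}=-\eta_w$. If $d=0$, all scores vanish and the task is not solved, so we assume $d\neq0$ from now on.

**Lemma 2.** *The function $\tau$ is odd and continuous. On $(0,\infty)$ it is positive, nondecreasing, and at most $\|d\|$. The ratio $\tau(t)/t$ is nonincreasing there, and equals $|d|^2$ for $t\le r/|d|$.*

*Proof.* Oddness, continuity and the upper bound follow from the definitions. For $0<t\le r/|d|$ we have $td\in B$, so $\tau(t)=t|d|^2$.

Write $y_t=\Pi(td)$ and $v_t=y_t/t$, and let $0<s<t$. By Eq. 2,

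$$
\langle td-y_t,y_s-y_t\rangle\le0,\qquad \langle sd-y_s,y_t-y_s\rangle\le0.
$$

Adding gives $(t-s)(\tau(t)-\tau(s))\ge|y_t-y_s|^2$. So $\tau$ is nondecreasing, and hence positive.

Dividing the inequalities by $t$ and $s$ before adding gives $\langle v_s-v_t,tv_t-sv_s\rangle\ge0$. By Cauchy–Schwarz,

$$
(|v_s|-|v_t|)(t|v_t|-s|v_s|)\ge0,
$$

which forces $|v_t|\le|v_s|$, a known property of projections (Gafni and Bertsekas, 1984). Also, $|d-v_t|=\operatorname{dist}(d,B/t)$ is nondecreasing in $t$. Therefore $2\tau(t)/t=|d|^2+|v_t|^2-|d-v_t|^2$ is nonincreasing. □

### A.2 Behavior at Two Scales

**Lemma 3.**

1. *If $s,t>0$, $\tau(2s)<2\tau(s)$ and $2\tau(2t)\ge3\tau(t)$, then $\kappa>2t/(3s)$.*
2. *Let $s>0$, $\Gamma\ge10^5$, $\kappa\ge400\Gamma$ and $\varepsilon=10/\sqrt\Gamma$. There are $d\ne0$ and $C>0$ such that $\varphi(u)=C\tau(su)$ satisfies*

$$
|\varphi(u)-\min(u,1)|\le3\varepsilon u\ \ \text{for }u>0,\qquad 2\varphi(2\Gamma)-3\varphi(\Gamma)\ge12,\qquad \varphi(2\Gamma)\le221 .
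$$

*Proof.* (1) By Lemma 2, the first inequality implies $2s|d|>r$, and the second implies $\tau(t)\le\frac23\|d\|$. Hence

$$
\|d\|-\tau(t)\ge\frac{r|d|}{3}>\frac{r^2}{6s}.
$$

Choose $z\in B$ with $\langle d,z\rangle=\|d\|$. By Eq. 2,

$$
t\big(\|d\|-\tau(t)\big)\le\langle y_t,z-y_t\rangle\le\frac{|z|^2}{4}\le\frac{R^2}{4}.
$$

Combining the two bounds proves the claim.

(2) Scaling $B$ and $d$ by a common factor multiplies $\tau$ by a constant, so we may assume $r=1$. Then $R\ge20\sqrt\Gamma$. Choose Euclidean unit vectors $e,f$ with $\|e\|=1$ and $Rf\in B$. Since $e\in B$ and $|\langle e,z\rangle|\le1$ on $B$, we have $\Pi(ue)=\min(u,1)e$ for $u>0$.

Take $d=(e+\varepsilon f)/s$ and $C=s$. Then $\varphi(u)=\langle e+\varepsilon f,y\rangle$, where $y=\Pi(ue+u\varepsilon f)$. Since $\Pi$ is 1-Lipschitz and $\varepsilon<1$, we have $|y-\min(u,1)e|\le\varepsilon u$ and $|y|\le2u$. This gives the first estimate.

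For $u\le2\Gamma$, the point $z=u\varepsilon f$ lies in $B$, because $u\varepsilon\le20\sqrt\Gamma\le R$. Eq. 2 gives $|y-z|^2\le u\langle e,y-z\rangle\le2u$. Since $\varphi(u)=\langle e,y\rangle+u\varepsilon^2+\varepsilon\langle f,y-z\rangle$, it follows that

$$
|\varphi(u)-u\varepsilon^2|\le1+\varepsilon\sqrt{2u}.
$$

Thus $\varphi(\Gamma)\le115.2$ and $179\le\varphi(2\Gamma)\le221$, which gives the other two estimates. □

### A.3 Gradients of Nested Documents

In the nested task, all $c_w=1$, so the source score of $w$ is $\Theta(g_w)$, where

$$
\Theta(g)=\beta\big(g|d|^2-\alpha\tau(g)\big). \tag{5}
$$

By Lemma 2, $\Theta(g)/g$ is positive and nondecreasing on $(0,\infty)$.

Let $h_j$ be the total source score of block $j$. By Eq. 3, the words $a_j$ and $b_j$ have $g_{a_j}=g_j$ and $g_{b_j}=2g_j$, where

$$
g_j=\sum_{i\le j}G_i,\qquad G_j=\frac{\sigma(-h_j-\dots-h_n)}{2n},\qquad
h_j=\Theta(g_j)+2\Theta(2g_j)\,\mathbf 1[j\in\{2,n\}]. \tag{6}
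$$

**Lemma 4.**

1. *Let $\Theta$ be any function with $\Theta(g)/g$ positive and nondecreasing on $(0,\infty)$. A solution of Eq. 6 with $g_2\ge4g_1$ satisfies*
$$g_n/g_2\ge\max\{\tfrac38\,3^{20},\ \tfrac32\,\mathrm{tow}(n+1)\}.$$
2. *For $\Theta(g)=Sg$ with $S>0$, Eq. 6 has a unique solution. For some $S$, it satisfies $g_2\ge11g_1$ and $400\,g_n/g_2\le\mathrm{tow}(n+2)$.*

*Proof.* All $G_j$ and $h_j$ are positive. For $j<n$, put $m=h_{j+1}+\dots+h_n>0$. Then $G_{j+1}/G_j=(1+e^{m}e^{h_j})/(1+e^m)$, so

$$
\frac{1+e^{h_j}}2\le\frac{G_{j+1}}{G_j}\le e^{h_j}. \tag{7}
$$

In particular, $G_j$ increases with $j$.

(1) The hypothesis gives $G_2\ge3G_1$ and $G_2\ge\frac34g_2$. By Eq. 7, $\Theta(g_1)=h_1\ge\ln3$, and therefore

$$
\Theta(g)\ge(g/g_1)\ln3\qquad\text{for }g\ge g_1.
$$

Put $\Gamma_j=g_j/g_2$. Then $h_2\ge(4+2\cdot8)\ln3=20\ln3$, and $h_j\ge4\Gamma_j\ln3$ for $j\geq3$. For $2\le j<n$, Eq. 7 gives

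$$
\Gamma_{j+1}\ge\frac{G_{j+1}}{g_2}\ge\frac{e^{h_j}}2\cdot\frac{G_2}{g_2}\ge\frac38e^{h_j}.
$$

Hence $\Gamma_3\ge\frac383^{20}\ge\frac32\mathrm{tow}(4)$. For $3\le j<n$, we get $\Gamma_{j+1}\ge\frac38\,81^{\Gamma_j}\ge\frac32\,2^{\Gamma_j}$. The claim follows by induction and from $\Gamma_n\ge\Gamma_3$.

(2) For linear $\Theta$, Eq. 6 is the optimality condition for minimizing

$$
\frac1{2n}\sum_{j=1}^n\ln\big(1+e^{-\langle\theta,x^{(j)}\rangle}\big)+\frac{|\theta|^2}{2S},
$$

where the sum is over the positive documents. By strong convexity, the solution is unique and continuous in $S$. Put $\rho_j=g_j/g_1$. From Eq. 7 and $G_j\le g_j$,

$$
h_j\le5h_1\rho_j,\qquad \rho_{j+1}\le\rho_j(1+e^{h_j}). \tag{8}
$$

As $S\to0$, we have $h_1=Sg_1\to0$. If $h_1$ stayed below 3 for all $S$, Eq. 8 would bound every $h_j$ independently of $S$. Then $g_1$ would be bounded away from zero and $h_1=Sg_1\to\infty$, a contradiction. So we can choose $S$ with $h_1=3$.

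Eq. 7 now gives $11\le\rho_2\le22$. Thus $h_2\le330$ and $\rho_3\le22(1+e^{330})<2^{500}$, so $400\rho_3\le\mathrm{tow}(5)$. For $3\le j<n$ we have $h_j=3\rho_j$, and

$$
400\rho_{j+1}\le400\rho_j(1+e^{3\rho_j})\le400\cdot2^{7\rho_j}\le2^{400\rho_j}.
$$

By induction, $400\,g_n/g_2\le400\rho_n\le\mathrm{tow}(n+2)$. □

### A.4 Proof of Proposition 1

By Lemma 1, the two test margins are $\beta(1-\alpha)$ times

$$
A_+=2\tau(g_2)-\tau(2g_2)-4\tau(g_1),\qquad A_-=2\tau(2g_n)-3\tau(g_n).
$$

**Lower Bound.** Suppose $A_+\ge0$ and $A_-\ge0$. Since $\tau$ is nondecreasing, $A_+\ge0$ implies $\tau(g_2)\ge4\tau(g_1)$. Since $g_2>g_1$ and $\tau(t)/t$ is nonincreasing, this gives $g_2\ge4g_1$. So Lemma 4(1) applies.

Since $\tau(g_1)>0$, the inequality $A_+\ge0$ also implies $\tau(2g_2)<2\tau(g_2)$. Lemma 3(1), with $s=g_2$ and $t=g_n$, now yields

$$
\kappa>\frac{2g_n}{3g_2}\ge\max\{3^{20}/4,\ \mathrm{tow}(n+1)\}.
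$$

**Upper Bound.** Take $S$ and the solution $g^0$ from Lemma 4(2), and put $\Gamma=g^0_n/g^0_2$. Then $\kappa\ge400\Gamma$, and $\Gamma>10^9$ by Lemma 4(1). Choose $d$ and $C$ by Lemma 3(2) with $s=g_2^0$, noting that $\varepsilon<1/3000$. At $g^0$,

$$
CA_+\ge2(1-3\varepsilon)-(1+6\varepsilon)-\tfrac4{11}(1+3\varepsilon)>0.63,\qquad CA_-\ge12.
$$

On the same scale, the largest absolute word score is $\varphi(2\Gamma)\le221$. Both margins strictly exceed $1/500$ of it.

It remains to approach $g^0$ with actual minimizers. Keep $d$ fixed, set $\beta=S/|d|^2$, and let $\alpha\to0$, as Lemma 1 permits. The minimizer's gradients $g^\alpha$ lie in $[0,1]^n$ and solve Eq. 6 with $\Theta(g)=Sg-\alpha\beta\tau(g)$. Since $\tau$ is bounded, every limit point solves Eq. 6 with $\Theta(g)=Sg$. By uniqueness, $g^\alpha\to g^0$. The strict inequalities therefore hold for small $\alpha>0$.

For $\ell_p$ with $p\ne2$, the vectors $e,f$ of Lemma 3 can be taken to be $(1,0,\dots,0)$ and $(1,\dots,1)/\sqrt K$, in some order. Then $\mathcal F$ is invariant under permutations of the last $K-1$ coordinates. By uniqueness, $P^*$ and $Q^*$ each have at most two distinct columns, which proves the remark on rank in §4.

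**The Squared Euclidean Case.** Replace the norm in Eq. 1 by $\frac12|\cdot|^2$. The optimality conditions give

$$
q_w=\frac{\lambda g_w\delta}{\lambda\mu_S+\lambda\mu_T+\mu_S\mu_T}.
$$

The score of the positive test document is then a nonnegative multiple of $2g_2-2g_2-4g_1<0$. □

### A.5 Proof of Proposition 2

Let $m$ be the score of the positive training document, and put $g=\sigma(-m)/2$ and $s=g/\Gamma$. Then $g_a=g_{a'}=g$ and $g_b=g_{b'}=2g$. By Lemma 1, the test margins are positive multiples of

$$
3\tau(s)-2\tau(2s)\qquad\text{and}\qquad2\tau(2g)-3\tau(g).
$$

If both are nonnegative, Lemma 3(1) with $t=g$ gives $\kappa>2\Gamma/3$.

Conversely, suppose $\kappa\ge400\Gamma$. Set $g=1/8$, $s=g/\Gamma$ and $\alpha=1/2$, and choose $d$ by Lemma 3(2). By Eq. 4 and Lemma 2, the resulting $m$ is a positive constant times $\beta$. Choose $\beta$ so that $m=\ln3$, and give the mirror words opposite gradients and scores. Since $\sigma(-m)/2=1/8$, Eqs. 3–4 hold, so these are the scores of the minimizer. Each training label has probability $\sigma(\ln 3)=3/4$. Both test margins are positive, because

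$$
3\varphi(1)-2\varphi(2)\ge1-21\varepsilon>0,\qquad 2\varphi(2\Gamma)-3\varphi(\Gamma)\ge12. \qquad\square
$$

### A.6 Proof of Proposition 3

(1) We use the Carathéodory argument familiar from representer theorems (see Boyer et al., 2019). Stack $P^*$ above $Q^*$ and call the columns $z_k$. Let $v_k^\top$ be the rows of $V$. The stacked classifiers are $U=\sum_kz_kv_k^\top$.

The $\ell_1$ term of Eq. 1 has the form $\sum_k\psi(z_k)$, where $\psi$ is convex and positively homogeneous. Let $H$ be $-\nabla\mathcal L(P^*V)$, padded with $V_T$ zero rows, and let $D=\operatorname{diag}(\mu_SI,\mu_TI)$. The optimality conditions are

$$
Hv_k-Dz_k\in\partial\psi(z_k)\qquad\text{for all }k.
$$

If $U=0$, a single zero output row suffices. Otherwise, the conic Carathéodory theorem gives $U=\sum_{k\in J}\omega_k^2z_kv_k^\top$, with $\omega_k>0$ and $|J|\le L(V_S+V_T)$. For $k\in J$, set $z'_k=\omega_kz_k$ and $v'_k=\omega_kv_k$. This preserves $U$, and hence $H$. By homogeneity, $\partial\psi(z'_k)=\partial\psi(z_k)$, so

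$$
Hv'_k-Dz'_k\in\omega_k\,\partial\psi(z'_k).
$$

These are the optimality conditions for the weights $\omega_k$.

(2) Suppose weights $\omega_k$, output rows $v_k^\top$ and constants $\mu,\mu_S,\mu_T$ solve the task. For an integer $j\ge1$, put $m_k=\lceil j\omega_k^2\rceil$. Form an unweighted model with $m_k$ copies of each row $v_k^\top/\sqrt{m_k}$, and replace $\mu$ by $\mu/\sqrt j$.

By symmetry and uniqueness, its optimal columns agree within each group of copies. Writing their common value as $z_k/\sqrt{m_k}$ turns the objective and classifier into those of the weighted model with weights $\sqrt{m_k/j}$. These weights tend to $\omega_k$. The corresponding objectives are uniformly strongly convex and converge uniformly on bounded sets, so their minimizers converge. The finitely many strict test inequalities therefore hold for large $j$. □
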